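# Sharp lower bounds for errors of the sample average approximation of convex risk averse programs with Hölder continuous goal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krätschmer estimated the error in the optimal value of the Sample Average Approximation (SAA) for goal functions that are $\beta$-Hölder continuous in an $m$-dimensional parameter. We show that his risk neutral rate $\sqrt{m/(\beta n)}$ is optimal in general, and determine how far convexity improves his estimates. For convex risk neutral programs with square integrable envelope and Hölder constant, the worst-case error has order $(m\wedge n)^{(1-\beta)/2}/\sqrt n$. For convex programs under mean upper semideviations of order $p$, with $q\ge p$ moments, it has order $(m\wedge n)^{(\gamma-\beta/2)^+}n^{-\gamma}$, where $\gamma=\min\{1/2,1/p-1/q\}$. For convex programs under divergence risk measures, with bounded envelope and Hölder constant, we give upper and lower bounds in terms of the almost affine pieces of the conjugate divergence function. They show that for $\beta<1$ the entropic risk has a smaller worst-case error than the expectation, whereas the Average Value at Risk does not. All lower bounds hold for every estimator of the optimal value.

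**Keywords:** Risk averse stochastic program, Sample Average Approximation, minimax lower bounds, mean upper semideviations, divergence risk measures, Brascamp–Lieb inequality.

## 1 Introduction

Let $\Theta\subseteq\mathbb R^m$ be compact and let $Z$ be a random vector with law $P$. A goal function $G$ and a distribution-invariant risk measure $\rho$ define the stochastic program
$$v=\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big).$$
The choice $\rho=\mathbb E$ is the risk neutral case. The SAA replaces $P$ by the empirical law $P_n$ of independent copies $Z_1,\dots,Z_n$ of $Z$. We denote the resulting optimal value by $\hat v_n$.

Krätschmer [14] estimates $|\hat v_n-v|$ for the expectation, mean upper semideviations and divergence risk measures. If $G$ is $\beta$-Hölder continuous in $\theta$, his bounds have order $\sqrt{m/(\beta n)}$ in the first and third case, and $(m/(\beta n))^{1/(2p)}$ for semideviations of order $p$. His Remark 2.4 contrasts this with the dimension-free bound of Guigues, Juditsky and Nemirovski [11] for convex risk neutral programs. That bound needs control of the subgradients, which Hölder continuity does not give when $\beta<1$. We therefore ask how much of the dimension dependence in [14] survives under convexity.

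Uniform convergence, which underlies [14] and related bounds such as [16], cannot answer this question. Feldman [9] showed that it has rate $\sqrt{m/n}$ even for convex Lipschitz functions. The sharp sample complexities in [6, 7] concern Lipschitz functions and the quality of solutions. For risk functionals, rates slower than $n^{-1/2}$ are known from Bartl and Tangpi [2] and Duchi and Namkoong [8], without sharp dependence on the dimension.

With $k=m\wedge n$, we obtain the following worst-case errors for convex programs with bounded goal functions and Hölder constants. Sections 2 and 3 also cover unbounded ones.

| Risk measure | Order of the error |
|---|---|
| expectation, Average Value at Risk, semideviation of order $p\le2$ | $k^{(1-\beta)/2}n^{-1/2}$ |
| semideviation of order $p>2$ | $k^{(1/p-\beta/2)^+}n^{-1/p}$ |
| entropic risk | $n^{-1/2}+\min\{k/n,\ k^{(1-\beta)/2}n^{-1/2}\}$ |

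No estimator improves on these rates, not even by the logarithmic factor that can be gained for some nonsmooth functionals [5]. To our knowledge this dependence on $m$ and $\beta$ is new, apart from the risk neutral Lipschitz case.

The lower bounds combine the codes used in [9] with a second moment version of Wyner's soft covering argument [19]. The upper bounds use replace-one stability [17] of a regularized Gibbs measure, a device applied to Lipschitz losses in [10]. For divergence risk measures we add a trace argument, in the spirit of the $m/n$ rates for exp-concave losses [13].

Section 2 treats the risk neutral case, Section 3 mean upper semideviations and Section 4 divergence risk measures. The main proofs are collected in Section 5.

## 2 Sharp error bounds in the risk neutral case

A *program* is a triple $(\Theta,G,P)$, where $\Theta\subseteq\mathbb R^m$ is nonempty, compact and convex with Euclidean diameter at most $1$, $P$ is a Borel probability measure on some $\mathbb R^d$, and each $G(\theta,\cdot)$ is Borel measurable. For $\beta\in(0,1]$ and $q\in[1,\infty]$ we consider two conditions.

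- **(H$_{\beta,q}$)** There is a Borel function $\xi\ge0$ with $\|\xi\|_{L^q(P)}\le1$ such that, for all $\theta,\vartheta,z$,
$$|G(\theta,z)|\le\xi(z),\qquad |G(\theta,z)-G(\vartheta,z)|\le\xi(z)\|\theta-\vartheta\|^\beta .$$
- **(C)** $G(\cdot,z)$ is convex for every $z$.

Up to rescaling, (H$_{\beta,2}$) is condition (H) of [14] together with the envelope from its Proposition 2.6.

Fix $n$, a risk measure and a class of programs. We measure the worst-case error in two ways.

- $\overline e$ is the supremum of $\mathbb E|\hat v_n-v|$ over the class.
- $\underline e$ is the supremum of all $\varepsilon$ with the following property. The class contains finitely many programs with the same $(\Theta,G)$ such that every estimator $T=T(Z_1,\dots,Z_n)$ has $\mathbb P(|T-v|\ge\varepsilon)\ge1/4$ for at least one of them.

Markov's inequality gives $\underline e\le4\overline e$. The letters $c,K$ denote positive constants that may change from line to line. In Sections 2 and 3 they are absolute.

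Under (H$_{\beta,2}$), Theorem 2.1 and Proposition 2.6 of [14] give $\overline e\le K\sqrt{m/(\beta n)}$, and trivially $\overline e\le2$. Without convexity this is sharp in all three parameters. For $\beta=1$, a corresponding result on solutions is in [7].

**Proposition 2.1.** *For the programs satisfying (H$_{\beta,\infty}$) and $\rho=\mathbb E$,*
$$\underline e\ge c\min\{1,\sqrt{m/(\beta n)}\}.$$

For the convex case put $k=m\wedge n$ and, for $\gamma\in[0,1/2]$,
$$r_\gamma=\frac{k^{(\gamma-\beta/2)^+}}{n^\gamma}=\max_{j\in\{1,k\}}j^{-\beta/2}\Big(\frac jn\Big)^\gamma. \tag{2.1}$$
This is nonincreasing in $\gamma$.

**Theorem 2.2.** *Let $\gamma_0=\min\{1/2,1-1/q\}$. For the programs satisfying (H$_{\beta,q}$) and (C), and $\rho=\mathbb E$,*
$$\underline e\ge c\,r_{\gamma_0},\qquad \overline e\le8\,r_{\gamma_0}.$$

Both results are proved in Subsections 5.1 and 5.2. For $q\ge2$, convexity replaces the factor $\sqrt{m/\beta}$ by $k^{(1-\beta)/2}$. So the dimension-free rate $n^{-1/2}$ fails for every $\beta<1$, and the best rate valid in all dimensions is $n^{-\beta/2}$.

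**Remark 2.3.** The hard programs in the proof depend on $n$. For the SAA itself, one fixed program already exhibits the dimension factor. Take $\Theta=[-1,1]^m/(2\sqrt m)$, let $Z$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$, and put $G(\theta,z)=m^{(1-\beta)/2}\langle\theta,z\rangle$. Then (H$_{\beta,\infty}$) holds, $v=0$ and $\hat v_n=-\frac12m^{-\beta/2}\|\frac1n\sum_iZ_i\|_1$. By the central limit theorem,
$$\sqrt n\,\mathbb E|\hat v_n-v|\to m^{(1-\beta)/2}/\sqrt{2\pi}.$$

The convex lower bounds use polytopes. They cannot be realized on a Euclidean ball, as the next result shows.

**Proposition 2.4.** *If $\Theta$ has nonempty interior and a $\nu$-self-concordant barrier, $\nu\ge1$, then the upper bound of Theorem 2.2 holds with $\nu$ in place of $m$, up to an absolute factor. For balls and ellipsoids one may take $\nu=1$.*

The proof, in Subsection 5.4, borrows barrier regularization from online learning [1]. Dimension-free guarantees for other algorithms on the ball are discussed in [9].

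## 3 Sharp error bounds under mean upper semideviations

For $p\in[1,\infty)$ and $a\in[0,1]$ let
$$\rho_{p,a}(X)=\mathbb EX+a\|(X-\mathbb EX)^+\|_p .$$

**Theorem 3.1.** *Let $q\in[p,\infty]$, $\gamma_0=\min\{1/2,1-1/q\}$ and $\gamma=\min\{1/2,1/p-1/q\}$. For the programs satisfying (H$_{\beta,q}$) and (C), and $\rho=\rho_{p,a}$,*
$$\underline e\ge c\,(r_{\gamma_0}+a\,r_\gamma),\qquad \overline e\le K\,(r_{\gamma_0}+a\,r_\gamma).$$
*The constants depend on none of $m,n,\beta,p,q,a$.*

The proof is given in Subsections 5.1 and 5.3. For fixed $a>0$ the error has order $r_\gamma$. Hence the dimension has no effect on the order exactly when $\beta\ge2\gamma$.

**Remark 3.2.** Theorem 3.5 of [14] assumes $q=2(p+1)$. For $p=2$ it controls deviations beyond the order $(m/(\beta n))^{1/4}$. For convex programs with the same moments, the exact order is $k^{(1/3-\beta/2)^+}n^{-1/3}$, and the dimension disappears once $\beta\ge2/3$.

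## 4 Error bounds under divergence risk measures

As in [14], let $\Phi:[0,\infty)\to[0,\infty]$ be lower semicontinuous, convex and superlinear, with infimum $0$, and finite at $0$ and at some point greater than $1$. Its conjugate $\Phi^*$ is finite, convex and nondecreasing. The divergence risk measure has the representation
$$\rho^\Phi(X)=\inf_{x\in\mathbb R}\{\mathbb E\Phi^*(X+x)-x\}$$
(see [3] and [14, Theorem 4.1]). Choose $y_0\in\partial\Phi(1)$ and put $\psi(y)=\Phi^*(y_0+y)-\Phi^*(y_0)$. Then $\psi(0)=0$ and $1\in\partial\psi(0)$. Replacing $\Phi^*$ by $\psi$ changes $\rho^\Phi$ only by an additive constant, so we work with $\psi$.

Write $\psi'$ for the right derivative. Call an interval $[y,y']$ *$\delta$-flat* if $\psi'\le(1+\delta)\psi'(y)$ on $[y,y')$. For $R\in[1,2]$ and $\delta,s\in(0,1]$ define
$$\omega_R(\delta,s)=\sup\{\psi(y')-\psi(y):\ [y,y']\subseteq[-R,R]\text{ is $\delta$-flat},\ y'-y\le s\}.$$

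**Theorem 4.1.** *Put $\delta=\sqrt{k/n}$ and $s=k^{-\beta/2}$, and let $R\in[1,2)$. For the programs satisfying (H$_{\beta,\infty}$) and (C), and $\rho=\rho^\Phi$,*
$$\underline e\ge c\big(n^{-1/2}+\delta\,\omega_R(\delta,s)\big),\qquad \overline e\le K\big(n^{-1/2}+\delta\,\omega_2(\delta,s)\big).$$
*Here $K$ depends only on $\psi$, and $c$ only on $\psi$ and $R$.*

The proof is in Subsection 5.5. The two bounds can differ in order only through the behaviour of $\psi$ arbitrarily close to $\pm2$. This does not affect the following dichotomy or the examples.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\psi$ is affine with positive slope on some nondegenerate subinterval of $[-2,2]$. Then $\underline e$ and $\overline e$ have order $r_{1/2}$. If there is no such subinterval, then $\limsup_{n\to\infty}\sqrt n\,\overline e\le K$ for all $m$ and $\beta$.*

**Proof.** In the first case $cs\le\omega_R(\delta,s)\le\omega_2(\delta,s)\le\psi'(2)s$ for some $R<2$, and $\delta s=r_{1/2}$. In the second case $\omega_2(\delta,1)\to0$ as $\delta\to0$. Otherwise a subsequence of increasingly flat intervals would converge to an interval with positive increment and constant slope. $\square$

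**Example 4.3.** In each of the following cases the bounds of Theorem 4.1 match.

1. For the Average Value at Risk at level $\alpha\in(0,1)$, $\psi(y)=y^+/(1-\alpha)$. The error has order $r_{1/2}$.
2. For the entropic risk, $\psi(y)=e^y-1$. An interval is $\delta$-flat exactly when its length is at most $\ln(1+\delta)$. The error has order $n^{-1/2}+\min\{k/n,r_{1/2}\}$. For $n\ge m^2$ this is smaller than the risk neutral error by a factor of order $m^{(1-\beta)/2}$.
3. Let $\Phi(u)=|u-1|^{1+\lambda}/(1+\lambda)$ with $\lambda\in(0,1]$. Then $\psi'(y)=(1+\operatorname{sgn}(y)|y|^{1/\lambda})^+$. The interval $[0,\delta^\lambda]$ is $\delta$-flat, and every $\delta$-flat subinterval of $[-2,2]$ with positive increment has length $O(\delta^\lambda)$. The error has order $n^{-1/2}+\min\{(k/n)^{(1+\lambda)/2},r_{1/2}\}$.

## 5 Proofs

We write $Pf$ and $P_nf$ for integrals.

### 5.1 Proofs of the lower bounds from Sections 2 and 3

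All lower bounds use one testing problem. Let $j\in\mathbb N$ and $\alpha,\tau\in(0,1]$. For $w\in\{-1,1\}^j\cup\{0\}$ define a law on $\mathbb R^j$ by
$$P_w(\{0\})=1-\alpha,\qquad P_w(\{z\})=\alpha\,\frac{1+\tau\langle w,z\rangle}{2j}\quad\text{for }z\in\{\pm e_1,\dots,\pm e_j\}.$$
Its mean is $\alpha\tau w/j$.

**Lemma 5.1.** *Let $n\alpha\tau^2\le j/100$. There are nonempty $V,V'\subseteq\{-1,1\}^j$ with the following properties.*

1. *$\langle w,w'\rangle\le j/2$ for all $w\in V$ and $w'\in V'$.*
2. *If numbers $v_w$ satisfy $v_{w'}-v_w\ge2\varepsilon$ for all such pairs, then every estimator $T$ has $P_w^n(|T-v_w|\ge\varepsilon)\ge1/4$ for some $w\in V\cup V'$.*

**Proof.** Let $L_w=dP_w^n/dP_0^n$. In $L^2(P_0^n)$,
$$\langle L_w,L_{w'}\rangle=(1+\alpha\tau^2\langle w,w'\rangle/j)^n.$$
Let $L_V$ be the average of $L_w$ over $V$. It suffices to obtain property 1 together with $\|L_V-L_{V'}\|_2\le1$. Then the two mixtures have total variation distance at most $1/2$, so every test has an error probability of at least $1/4$ under one of them. Comparing $T$ with $\max_{w\in V}v_w+\varepsilon$ gives property 2.

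For $j\le15$ take $V=\{(1,\dots,1)\}$ and $V'=-V$. Then $\|L_V-L_{V'}\|_2^2\le2(e^{0.15}-0.85)<1$.

For $j\ge16$ take a maximal subset of $\{-1,1\}^j$ with pairwise inner products at most $j/2$. By Hoeffding's inequality it has at least $e^{j/8}$ elements. Form $M\ge e^{j/8}/3$ disjoint pairs from it. For each pair, let an independent fair coin decide which element goes to $V$ and which to $V'$. The cross terms vanish in expectation, so the mean of $\|L_V-L_{V'}\|_2^2$ is at most
$$2e^{j/100}/M\le6e^{-0.115j}<1.$$
Some outcome of the coins therefore works. $\square$

**Proof of Proposition 2.1.** Take $j=\lfloor m/\beta\rfloor$, $\alpha=1$ and $\tau=\min\{1,\sqrt{j/n}/10\}$. Let $\Theta$ be a ball of radius $1/2$ and put $\varrho=2^{-1/\beta}/4$. A volume comparison gives at least $2^{m/\beta}\ge|V|$ points of $\Theta$ with mutual distances at least $2\varrho$. Assign one of them, $\theta_w$, to each $w\in V$, and set
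$$G(\theta,z)=-\tfrac12\sum_{w\in V}\langle w,z\rangle\big((\varrho-\|\theta-\theta_w\|)^+\big)^\beta .$$
At each $\theta$ at most one summand is nonzero, so (H$_{\beta,\infty}$) holds. The optimal value under $P_w$ is at most $-\tau\varrho^\beta/2$ for $w\in V$, and at least $-\tau\varrho^\beta/4$ for $w\in V'$. Since $\varrho^\beta\ge1/8$, Lemma 5.1 gives the claim. $\square$

For the convex examples let $j\le k$ and
$$\Theta=\frac{\operatorname{conv}V}{2\sqrt j},\qquad g(\theta,z)=-\sqrt j\,\langle\theta,z\rangle\in[-\tfrac12,\tfrac12]. \tag{5.1}$$
Here $z$ ranges over $\{0,\pm e_1,\dots,\pm e_j\}$, and goal functions are set to zero elsewhere. We have
$$|g(\theta,z)-g(\vartheta,z)|\le\min\{1,\sqrt j\|\theta-\vartheta\|\}\le j^{\beta/2}\|\theta-\vartheta\|^\beta,$$
and
$$\min_\theta P_wg(\theta,\cdot)=-\frac{\alpha\tau}2\quad(w\in V),\qquad \min_\theta P_wg(\theta,\cdot)\ge-\frac{\alpha\tau}4\quad(w\in V'). \tag{5.2}$$

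**Proof of the lower bounds in Theorems 2.2 and 3.1.** Theorem 2.2 is the case $a=0$, $p=1$. We use two constructions.

*(A) Frequent scenarios.* Take $j=k$, $\alpha=1/2$ and $\tau=\sqrt{k/n}/10$. Put $G(\theta,0)=1$, and $G(\theta,z)=k^{-\beta/2}g(\theta,z)-1/2$ for $z\ne0$. Then (H$_{\beta,\infty}$) and (C) hold. The mean $\mu$ of $G(\theta,Z)$ lies in $[0,1/2]$, so only the scenario $z=0$ exceeds it. Thus
$$\rho_{p,a}(G(\theta,Z))=\mu+a2^{-1/p}(1-\mu).$$
By (5.2), the optimal values for $V$ and $V'$ are separated by at least $(1-a2^{-1/p})\,r_{1/2}/80$.

*(B) Rare scenarios.* Take $j\in\{1,k\}$, $\alpha=j/(100n)$ and $\tau=1$. Put
$$\xi=\alpha^{-1/q}\mathbf 1_{\{z\ne0\}},\qquad G=\xi\,j^{-\beta/2}(g+\tfrac12)\ge0.$$
Then (H$_{\beta,q}$) and (C) hold. For $w\in V$, some $G(\theta,Z)$ vanishes almost surely, so $v=0$.

For $w\in V'$, every $X=G(\theta,Z)$ has $\mathbb EX\ge j^{-\beta/2}\alpha^{1-1/q}/4$. Hölder's inequality gives $\|X\|_p\ge\alpha^{1/p-1}\mathbb EX$. Since $X\ge0$, we also have $\rho_{p,a}(X)\ge\max\{\mathbb EX,a\|X\|_p\}$. The optimal values are therefore separated by at least
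$$\tfrac14j^{-\beta/2}\max\{\alpha^{1-1/q},\ a\,\alpha^{1/p-1/q}\}.$$

Now apply Lemma 5.1 and (2.1). If $\gamma=1/2$, then $p\le2$ and (A) suffices. If $\gamma_0<1/2$, then (B) gives both terms. If $\gamma<\gamma_0=1/2$, then (B) gives the term $ar_\gamma$. This is at least $r_{1/2}/2$ when $a\ge1/2$, and for $a<1/2$ construction (A) supplies the term $r_{1/2}$. $\square$

### 5.2 Proof of the upper bound in Theorem 2.2

Let $\mathbb T\subseteq\mathbb R^N$ be compact and convex with diameter at most $\Delta$, and fix $t_0\in\mathbb T$. Let $\ell(t,z)$ be convex and continuous in $t$ and Borel in $z$, with an integrable envelope. Define the bias
$$b_n(\ell)=\min_tP\ell(t,\cdot)-\mathbb E\min_tP_n\ell(t,\cdot).$$
If $t^*$ minimizes $P\ell$, then $\min P_n\ell-\min P\ell\le(P_n-P)\ell(t^*,\cdot)$. Using $|x|=2x^+-x$, we get
$$\mathbb E|\min P_n\ell-\min P\ell|\le b_n(\ell)+\mathbb E|(P_n-P)\ell(t^*,\cdot)|. \tag{5.3}$$
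For $\gamma\in[0,1/2]$ and $\kappa=1/(1-\gamma)$, truncating $f$ at $n^{1/\kappa}\|f\|_\kappa$ gives
$$\mathbb E|(P_n-P)f|\le3\|f\|_\kappa\,n^{-\gamma}. \tag{5.4}$$

The *Gibbs measure with potential $W$* is the probability measure on $\mathbb T$ with density proportional to $e^{-W}$. Densities and derivatives refer to the affine hull of $\mathbb T$. Let $Z_0$ be a further independent copy of $Z$, and write $\ell_i=\ell(\cdot,Z_i)$.

**Lemma 5.2.** *For $\lambda>0$ and $\sigma\in[0,1]$ let $\mu_\sigma$ have the potential*
$$W_\sigma(t)=\frac\lambda n\Big(\sigma\ell_0(t)+(1-\sigma)\ell_1(t)+\sum_{i=2}^n\ell_i(t)\Big)+\frac N2\|t-t_0\|^2 .$$
*Then*
$$b_n(\ell)\le\frac{N(1+\Delta^2/2)}\lambda+\frac\lambda{2n}\,\mathbb E\int_0^1\operatorname{Var}_{\mu_\sigma}(\ell_0-\ell_1)\,d\sigma .$$

**Proof.** Put $W=W_0-\min W_0$. Shrinking $\mathbb T$ towards a minimizer of $W$ and using convexity gives $\int e^{-uW}\ge u^{-N}\int e^{-W}$ for $u\ge1$. Differentiating at $u=1$ yields $\mu_0W\le N$ (compare [12]). Hence
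$$\mu_0(P_n\ell)\le\min P_n\ell+N(1+\Delta^2/2)/\lambda .$$
The measure $\mu_0$ is symmetric in $Z_1,\dots,Z_n$ and independent of $Z_0$. Exchanging $Z_0$ and $Z_1$ turns it into $\mu_1$. Therefore
$$\mathbb E\,\mu_0(P\ell-P_n\ell)=\mathbb E\,\mu_0(\ell_0-\ell_1)=\tfrac12\mathbb E\,(\mu_0-\mu_1)(\ell_0-\ell_1).$$
Finally, $\frac d{d\sigma}\mu_\sigma(\ell_0-\ell_1)=-\frac\lambda n\operatorname{Var}_{\mu_\sigma}(\ell_0-\ell_1)$ and $\min P\ell\le\mu_0(P\ell)$. $\square$

We use the Brascamp–Lieb inequality [4]. It states that if $\mu$ is the Gibbs measure on a convex body with a $C^2$ potential $W$ whose Hessian is positive definite, then every $C^1$ function $f$ satisfies
$$\operatorname{Var}_\mu f\le\int\langle(\nabla^2W)^{-1}\nabla f,\nabla f\rangle\,d\mu . \tag{5.5}$$
Continuous convex functions on $\mathbb T$ are uniform limits of smooth convex functions. So whenever $W-\frac N2\|\cdot\|^2$ is continuous and convex, a $\Lambda$-Lipschitz function has standard deviation at most $\Lambda/\sqrt N$ under $\mu$.

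Now let $f$ be continuous and $\beta$-Hölder with constant $C$. We allow $\beta=0$, which means that the oscillation of $f$ is at most $C$. For $\varrho>0$ put
$$f^\varrho(t)=\min_{t'\in\mathbb T}\{f(t')+C\beta\varrho^{\beta-1}\|t-t'\|\}.$$
This function is $C\beta\varrho^{\beta-1}$-Lipschitz, and it is convex if $f$ is. The inequality $u^\beta\le(1-\beta)\varrho^\beta+\beta\varrho^{\beta-1}u$ gives $0\le f-f^\varrho\le C(1-\beta)\varrho^\beta$. Choosing $\varrho=N^{-1/2}$, we obtain for the same measures $\mu$
$$\sqrt{\operatorname{Var}_\mu f}\le CN^{-\beta/2}. \tag{5.6}$$

**Proposition 5.3.** *Let $\Theta\subseteq\mathbb R^m$ be compact and convex with diameter at most $1$, and let $\beta\in[0,1]$. Suppose that $G$ is Borel in $z$ with an integrable envelope, and that each $G(\cdot,z)$ is convex, continuous and $\beta$-Hölder with Borel constant $\xi(z)$. Let $F$ be a deterministic continuous convex function on $\Theta$. Put*
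$$\Psi(u)=\min\{m^{1-\beta}u^2,\ u^{2/(2-\beta)},\ u\}.$$

1. *For every $\varepsilon>0$, $\ b_n(F+G)\le\varepsilon\big[\frac32+3nP\Psi(\xi/(n\varepsilon))\big]$.*
2. *If $\gamma\in[0,1/2]$, $\kappa=1/(1-\gamma)$ and $\varepsilon\ge\|\xi\|_\kappa r_\gamma$, then $nP\Psi(\xi/(n\varepsilon))\le1$.*

**Proof.** We replace each $G(\cdot,z)$ by a convex minorant. Let $A(z)$ bound its uniform distance from $G(\cdot,z)$, and let $S(z)$ bound its standard deviation under all the measures just considered, with $N=m$. Lemma 5.2 with $\lambda=m/\varepsilon$ applies to $F$ plus the minorant, and $F$ cancels in $\ell_0-\ell_1$. Thus
$$b_n(F+G)\le\frac32\varepsilon+P\Big(A+\frac{2m}{n\varepsilon}S^2\Big). \tag{5.7}$$
With $u=\xi(z)/(n\varepsilon)$, three minorants are available.

| Minorant | $A$ | $S$ | Bound on $A+2mS^2/(n\varepsilon)$ |
|---|---|---|---|
| $G(\cdot,z)$ | $0$ | $\xi m^{-\beta/2}$ | $2n\varepsilon\,m^{1-\beta}u^2$ |
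| $G(\cdot,z)^\varrho$ with $\varrho=u^{1/(2-\beta)}$ | $\xi\varrho^\beta$ | $\xi\varrho^{\beta-1}/\sqrt m$ | $3n\varepsilon\,u^{2/(2-\beta)}$ |
| the constant $\min G(\cdot,z)$ | $\xi$ | $0$ | $n\varepsilon\,u$ |

For each $z$ choose the first row that corresponds to the minimum in $\Psi(u)$. This proves statement 1.

For statement 2 we claim that $\Psi(u)\le(m^{(\gamma-\beta/2)^+}u)^\kappa$. If $\gamma\le\beta/2$, then $1\le\kappa\le2/(2-\beta)$, and the right side is a weighted geometric mean of the last two terms of $\Psi$. If $\gamma>\beta/2$, it is a weighted geometric mean of the first two. Hence
$$nP\Psi(\xi/(n\varepsilon))\le\big(m^{(\gamma-\beta/2)^+}n^{-\gamma}\|\xi\|_\kappa/\varepsilon\big)^\kappa .$$
This settles all cases except $m>n$ with $\gamma>\beta/2$. In that case $r_\gamma=r_{\beta/2}$, and we use $\beta/2$ in place of $\gamma$. $\square$

Under the assumptions of Theorem 2.2 we obtain $b_n(G)\le4.5\,r_{\gamma_0}$. Together with (5.3) and (5.4), this gives $\overline e\le7.5\,r_{\gamma_0}$. $\square$

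### 5.3 Proof of the upper bound in Theorem 3.1

Let $p'$ be the exponent conjugate to $p$. We have
$$\rho_{p,a}(X)=\max\{\mathbb E[(1+ah-a\mathbb Eh)X]:\ h\ge0,\ \|h\|_{p'}\le1\}.$$
The weights are nonnegative, and the set of admissible $h\in L^{p'}(P)$ is convex and weak\* compact. By Sion's minimax theorem [18], there is an admissible Borel function $h$ such that $\zeta=1+ah-aPh$ satisfies
$$\min_\theta P[\zeta G(\theta,\cdot)]=v.$$
Put $\kappa=1/(1-\gamma)$. Since $1/\kappa\ge1/p'+1/q$, the functions $\xi$, $h$ and $h\xi$ all have $L^\kappa$-norm at most $1$.

*Step 1: the weighted program.* The function $\zeta G$ is convex in $\theta$, with Hölder constant at most $\xi+ah\xi$. Moreover $\Psi$ is nondecreasing and $\Psi(u+u')\le4\Psi(u)+4\Psi(u')$. Apply Proposition 5.3 with $\varepsilon=r_{\gamma_0}+ar_\gamma$, using statement 2 separately for $\xi$ and $ah\xi$. With (5.3) and (5.4) this gives
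$$\mathbb E\big|\min_\theta P_n[\zeta G(\theta,\cdot)]-v\big|\le K(r_{\gamma_0}+ar_\gamma). \tag{5.8}$$

*Step 2: the empirical dual constraint.* The function $h$ need not be admissible for $P_n$. We construct $S_n\ge0$ with $\mathbb ES_n\le9n^{-\gamma}$ such that
$$P_n(hY)\le\|Y\|_{L^p(P_n)}+S_n\qquad\text{whenever }0\le Y\le\xi+1. \tag{5.9}$$
For $p=1$ take $S_n=0$. For $p>1$ put
$$\varphi_t=\min\{th^{p'}/p',\ h(\xi+1)\},\qquad S_n=\sup_{t\ge0}(P_n\varphi_t-t/p').$$
Young's inequality and $Y\le\xi+1$ give $hY\le Y^p/(pt^{p-1})+\varphi_t$ for $t>0$. Taking $t=\|Y\|_{L^p(P_n)}$ proves (5.9), which is trivial if this norm vanishes.

The function $t/p'-\varphi_t(z)$ is convex in $t$. Its expectation has minimum $0$, and its random part has oscillation at most $h(\xi+1)$. Apply Proposition 5.3 with $m=1$ and $\beta=0$ on a rescaled interval $[0,T]$, and let $T\to\infty$. This yields $\mathbb ES_n\le9n^{-\gamma}$.

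*Step 3: comparison with the SAA.* Fix $\theta$ and write $X=G(\theta,\cdot)$. Let $\mu$ be the point of $[-1,1]$ closest to $P_nX$, so that $|\mu-P_nX|\le(P_n\xi-1)^+$. Applying (5.9) to $Y=(X-\mu)^+$ gives
$$\|(X-P_nX)^+\|_{L^p(P_n)}\ge P_n(hX)-Ph\cdot P_nX-E_n,$$
where
$$E_n=2(P_n\xi-1)^++|(P_n-P)h|+S_n .$$
Consequently $\hat v_n\ge\min_\theta P_n[\zeta G(\theta,\cdot)]-aE_n$. By (5.4), $\mathbb EE_n\le18n^{-\gamma}$. With (5.8) we obtain $\mathbb E(v-\hat v_n)^+\le K(r_{\gamma_0}+ar_\gamma)$.

Conversely, for every $\theta$, Minkowski's and Jensen's inequalities give
$$\mathbb E\hat v_n\le\rho_{p,a}(G(\theta,Z))+a\,\mathbb E|(P_n-P)G(\theta,\cdot)|.$$
So $\mathbb E\hat v_n-v\le3an^{-\gamma}$. The identity $\mathbb E|\hat v_n-v|=2\mathbb E(v-\hat v_n)^++\mathbb E\hat v_n-v$ completes the proof. $\square$

### 5.4 Proof of Proposition 2.4

Let $\phi$ be the barrier, and let $\|\cdot\|_\theta$ be the norm given by its Hessian at $\theta$. For interior points $\theta,\theta'$ and $\vartheta\in\Theta$ we use three facts from [15, Sections 4.1 and 4.2]:

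- the closed unit $\|\cdot\|_\theta$-ball around $\theta$ lies in $\Theta$;
- $\langle\nabla\phi(\theta),\vartheta-\theta\rangle\le\nu$;
- $\langle\nabla\phi(\theta')-\nabla\phi(\theta),\theta'-\theta\rangle\ge\|\theta'-\theta\|_\theta^2/(1+\|\theta'-\theta\|_\theta)$.

Choose the minorants $\ell$ and the numbers $A,S$ as in the table of Proposition 5.3, with $\nu$ in place of $m$. Put $Q=\phi+\frac\nu2\|\cdot-\theta_0\|^2$ for some $\theta_0\in\Theta$. Let $\theta$ minimize $P_n\ell+\frac\varepsilon\nu Q$, and let $\theta'$ be the minimizer after replacing $Z_1$ by $Z_0$. The optimality condition is
$$P_n\ell(\vartheta,\cdot)\ge P_n\ell(\theta,\cdot)-\tfrac\varepsilon\nu\langle\nabla Q(\theta),\vartheta-\theta\rangle .$$
It implies $P_n\ell(\theta,\cdot)\le\min P_n\ell+\frac32\varepsilon$. Set
$$B=\langle\nabla Q(\theta')-\nabla Q(\theta),\theta'-\theta\rangle,\qquad \Gamma=(\ell_0-\ell_1)(\theta)-(\ell_0-\ell_1)(\theta').$$
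Adding the two optimality conditions gives $\varepsilon B/\nu\le\Gamma/n$.

Let $u=\min\{1,\max(\|\theta'-\theta\|_\theta,\|\theta'-\theta\|_{\theta'})\}$. Then $B\ge u^2/2+\nu\|\theta'-\theta\|^2$. If $\theta\ne\theta'$, the segment between them can be stretched by the factor $1/u$ from either endpoint without leaving $\Theta$. By convexity,
$$|G(\theta,z)-G(\theta',z)|\le\xi(z)\,u^{1-\beta}\|\theta-\theta'\|^\beta .$$
It follows that $|\ell(\theta,z)-\ell(\theta',z)|\le S(z)\sqrt{2B}$ in the first row of the table. The same bound holds in the other two rows by the Lipschitz property. Hence $\Gamma\le2\nu(S(Z_0)+S(Z_1))^2/(n\varepsilon)$.

As in Lemma 5.2, $\mathbb E(P-P_n)\ell(\theta,\cdot)=\frac12\mathbb E\Gamma$. So (5.7) holds with $4\nu$ in place of $2m$, and the rest of Subsection 5.2 applies. $\square$

### 5.5 Proof of Theorem 4.1

Put $U=\psi'(2)\ge1$. Suppose that $0<u_1\le\psi'\le u_2$ on the interior of an interval. Cutting it where $\psi'$ first reaches the levels $u_1(1+\delta)^i$ splits it into at most
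$$1+\frac{\ln(u_2/u_1)}{\ln(1+\delta)} \tag{5.10}$$
intervals that are $\delta$-flat. Applied to $[0,1]$, this gives the first inequality in
$$c\min\{\delta,s\}\le\omega_R(\delta,s)\le Us. \tag{5.11}$$

**The lower bound $n^{-1/2}$.** Let $f(b)$ be the risk of a Bernoulli variable with mean $b$. As an infimum of affine functions, $f$ is concave. Also $f(1)=1$ and $f(b)\le Ub$. So its difference quotients on $[0,1/(2U)]$ are at least $1/2$.

Use Lemma 5.1 with $j=1$, $\alpha=1/(2U)$, $\tau=1/(10\sqrt n)$ and $G(\theta,z)=\mathbf 1_{\{z=-1\}}$. The two optimal values differ by at least $\alpha\tau/2$.

**The lower bound $\delta\,\omega_R(\delta,s)$.** Take $j=k$ and $\tau=\delta/10$. By (5.10), a $\delta$-flat interval with positive increment splits into at most $81$ intervals that are $\tau/8$-flat. So there is a $\tau/8$-flat interval $I\subseteq[-R,R]$ whose length $h\le s$ and initial slope $u$ satisfy
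$$uh\ge c\,\omega_R(\delta,s). \tag{5.12}$$

Put $\varrho=2-R$. We need $y^\circ\in[-\varrho,\varrho]$, $u^\circ\in\partial\psi(y^\circ)$ and $\alpha\ge c$ with
$$\alpha u+(1-\alpha)u^\circ=1. \tag{5.13}$$
The subgradients of $\psi$ on $[-\varrho,\varrho]$ form an interval containing $1$. If $1$ is an interior point, one fixed small $\alpha$ works for all $u\in[0,U]$. Otherwise $\psi$ has slope $1$ on $[-\varrho,0]$ or on $[0,\varrho]$. We then replace $I$ by a subinterval of that interval of length $h=\varrho s$, and take $u=u^\circ=1$, $y^\circ=0$ and $\alpha=1/2$. By (5.11), inequality (5.12) remains true.

Let $\bar y$ be the midpoint of $I$. With $\Theta$ and $g$ from (5.1), put
$$Y(\theta,0)=y^\circ,\qquad Y(\theta,z)=\bar y+h\,g(\theta,z)\in I\quad(z\ne0).$$
The range of $Y$ has diameter at most $2$. Subtracting a constant therefore gives a goal function satisfying (H$_{\beta,\infty}$) and (C), and it does not change differences of optimal values.

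Let $L_0$ be the supporting line of $\psi$ at $y^\circ$ with slope $u^\circ$. For $z\ne0$ let $L_z$ be the supporting line at the left endpoint of $I$ with slope $u$. By (5.13), $\mathbb EL_Z(Y+x)-x$ does not depend on $x$. Choosing $x=0$ for the upper estimate and using the flatness of $I$, we get
$$\mathbb EL_Z(Y)\le\rho^\Phi(Y)\le\mathbb E\psi(Y)\le\mathbb EL_Z(Y)+\alpha uh\tau/8 .$$
Up to a constant independent of $\theta$ and $w$, the term $\mathbb EL_Z(Y)$ equals $uh\,P_wg(\theta,\cdot)$. By (5.2), the optimal values for $V$ and $V'$ are separated by at least $\alpha uh\tau/8$. Lemma 5.1 and (5.12) finish the lower bound.

**The upper bound.** Write $\omega=\omega_2(\delta,s)$. Since $|G|\le1$ and $1\in\partial\psi(0)$, we may restrict $x$ to $[-1,1]$ in both the true and the empirical program. Put $\mathbb T=\Theta\times[-1,1]$ and $N=m+1$. For $t=(\theta,x)\in\mathbb T$ let $Y_t(z)=G(\theta,z)+x\in[-2,2]$. We now have a convex risk neutral program with goal function $\psi(Y_t)-x$.

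After rescaling, Theorem 2.2 gives $\overline e\le K\delta s$. By (5.11) this settles the case $s\le\delta$. From now on let $\delta<s$. Then $k=m$ and $\omega\ge c\delta$, so
$$\eta=\min\Big\{\frac\delta{18\omega},\frac1{8U}\Big\}\qquad\text{satisfies}\qquad \frac{c\delta}\omega\le\eta\le\frac\delta\omega .$$

**Lemma 5.4.** *Let $y,y^*\in[-2,2]$ and $\zeta\in\partial\psi(y^*)$ with $\zeta>2\omega/s$. Then $D=\zeta(y-y^*)$ satisfies*
$$\psi(y)\ge\psi(y^*)+D+\tfrac\eta2D^2-\delta\omega .$$

**Proof.** Let $\tau\in(0,1/2]$, and let $J$ be the subinterval of $[-2,2]$ on which $|\psi'-\zeta|\le\tau\zeta$. By (5.10), $J$ splits into at most $1+4\tau/\delta$ intervals that are $\delta$-flat. On each of them the slope is at least $\zeta/2>\omega/s$. By the definition of $\omega$, each has length less than $s$, and hence at most $2\omega/\zeta$.

The difference $\psi(y)-\psi(y^*)-D$ is the integral of $|\psi'-\zeta|$ between $y^*$ and $y$. It is therefore at least
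$$\tau\zeta(|y-y^*|-|J|)\ge\tau|D|-2\omega\tau(1+4\tau/\delta)\ge\tau|D|-\delta\omega-9\omega\tau^2/\delta .$$
The case $D=0$ is trivial. Otherwise take $\tau=\eta|D|$, which is admissible because $|D|\le4U$. $\square$

Let $t^*=(\theta^*,x^*)$ be optimal and write $Y^*=Y_{t^*}$. The measurable selections $\zeta\in\partial\psi(Y^*)$ form a convex, weakly compact subset of $L^2(P)$. For fixed $t$, the maximum of $P[\zeta(Y_t-Y^*)]-(x-x^*)$ over this set is the right derivative at $\sigma=0$ of
$$\sigma\mapsto P\psi\big(Y^*+\sigma(Y_t-Y^*)\big)-\sigma(x-x^*).$$
This derivative is nonnegative, because $Y_t$ is convex in $t$, $\psi$ is nondecreasing and $t^*$ is optimal. Sion's theorem gives a single selection $\zeta$ such that $D(t,z)=\zeta(z)(Y_t(z)-Y^*(z))$ satisfies $PD(t,\cdot)\ge x-x^*$ for all $t$.

Define
$$\chi=D+\tfrac\eta2D^2\,\mathbf 1_{\{\zeta>2\omega/s\}},\qquad \ell=\chi-(x-x^*).$$
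Since $\eta|D|\le1/2$, the function $\ell$ is convex in $t$, and $\eta|\ell|\le1$. Also $P\ell\ge0$. Lemma 5.4 and the subgradient inequality give
$$\psi(Y_t)-x\ge\psi(Y^*)-x^*+\ell(t,\cdot)-\delta\omega .$$
Therefore
$$v-\mathbb E\hat v_n\le\delta\omega+b_n(\ell). \tag{5.14}$$

Apply Lemma 5.2 with $\lambda=n\eta$. Let $\mu$ have the symmetric potential $\eta\sum_{i=0}^n\ell_i+\frac N2\|t-t_0\|^2$. Then $d\mu_\sigma/d\mu\le e^2$, so variances under $\mu_\sigma$ are at most $e^2$ times those under $\mu$. Write $\chi_i=\chi(\cdot,Z_i)$ and $D_i=D(\cdot,Z_i)$. By exchangeability,
$$b_n(\ell)\le\frac{KN}{n\eta}+\frac{K\eta}{n+1}\,\mathbb E\sum_{i=0}^n\operatorname{Var}_\mu\chi_i . \tag{5.15}$$

If $\zeta(Z_i)\le2\omega/s$, then (5.6) bounds the standard deviation of $\chi_i$ by $\zeta(Z_i)(N^{-\beta/2}+N^{-1/2})\le4\omega$.

Let $\mathcal I$ be the set of the remaining indices. By uniform approximation we may assume that all $D_i$ are smooth and convex, with $\eta|D_i|\le1$. The Hessian of the potential then dominates
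$$H=N\,\mathrm{Id}+\eta^2\sum_{i\in\mathcal I}\nabla D_i\nabla D_i^{\top}.$$
For $i\in\mathcal I$ we have $\nabla\chi_i=(1+\eta D_i)\nabla D_i$. So (5.5) gives
$$\sum_{i\in\mathcal I}\operatorname{Var}_\mu\chi_i\le4\int\operatorname{tr}\Big(H^{-1}\sum_{i\in\mathcal I}\nabla D_i\nabla D_i^\top\Big)d\mu\le\frac{4N}{\eta^2}.$$

Insert both estimates into (5.15) and use $N/n\le2\delta^2$. This yields
$$b_n(\ell)\le K(\delta^2/\eta+\eta\omega^2)\le K\delta\omega .$$
Finally combine (5.14) with (5.3) and (5.4), applied to the bounded goal function $\psi(Y_t)-x$. We obtain $\overline e\le K(n^{-1/2}+\delta\omega)$. $\square$

## References

[1] J. Abernethy, E. Hazan, A. Rakhlin, Competing in the dark: an efficient algorithm for bandit linear optimization, COLT 2008.

[2] D. Bartl, L. Tangpi, Non-asymptotic convergence rates for the plug-in estimation of risk measures, arXiv:2003.10479.

[3] A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007).

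[4] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[5] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

[6] D. Carmon, R. Livni, A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, AISTATS 2024.

[7] H. Cheng, Y. Zheng, M. Molinaro, A. Basu, Sample complexity of stochastic optimization with integer variables, arXiv:2605.07239.

[8] J. Duchi, H. Namkoong, Learning models with uniform performance via distributionally robust optimization, Ann. Statist. 49 (2021).

[9] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, NeurIPS 2016, arXiv:1608.04414.

[10] S. Gopi, Y. T. Lee, D. Liu, Private convex optimization via exponential mechanism, COLT 2022.

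[11] V. Guigues, A. Juditsky, A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, Optim. Methods Softw. 32 (2017).

[12] A. T. Kalai, S. Vempala, Simulated annealing for convex optimization, Math. Oper. Res. 31 (2006).

[13] T. Koren, K. Y. Levy, Fast rates for exp-concave empirical risk minimization, NeurIPS 2015.

[14] V. Krätschmer, Nonasymptotic upper estimates for errors of the sample average approximation method to solve risk averse stochastic programs, arXiv:2301.05539.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] R. I. Oliveira, P. Thompson, Sample average approximation with heavier tails I, Math. Program. 199 (2023).

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Learnability, stability and uniform convergence, J. Mach. Learn. Res. 11 (2010).

[18] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

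[19] A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975).
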